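# THE VALUE OF MANY TEACHERS IN A NONSTATIONARY ENVIRONMENT

Claude

*Autonomous unpublished manuscript*

## PREFACE

A stochastic automaton with $r$ actions receives penalties from $n$ teachers, who are independent given the hidden state of the environment. The state may change arbitrarily, provided that one fixed action always leads by $\delta$ in expected total penalty. We determine the smallest worst-case coefficient of $\log T$ in the expected number of wrong actions of a consistent scheme. The horizon $T$ tends to infinity first, and then the gap per teacher $\Delta=\delta/n$ tends to zero, subject to $\Delta\log^*n\to0$. The coefficient is asymptotic to
$$\frac{r-1}{2\,G(\delta)\,\Delta^2}.$$
The factor $G(\delta)$ is the gain over a single teacher. It is determined by a nonlinear boundary value problem for the Wright–Fisher operator, and it rises continuously from $1$ to $\pi^2$. One scheme, which knows neither $\delta$ nor $T$, attains this coefficient.

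## INTRODUCTION

The theory of automata in unknown random environments began with Tsetlin (1961). Koditschek and Narendra (1977) allowed several teachers and examined, for a particular automaton, how an additional teacher affects the speed of convergence. Baba and Sawaragi (1975) allowed the penalty probabilities to vary in time. Baba (1983) combined these features in the nonstationary multi-teacher (NMT) environment and proved that his MGAE scheme, which is linear in the average response, is ε-optimal there. Baba and Mogami (2006) later obtained convergence with probability 1 for hierarchical automata under their own conditions.

These results leave open what the additional teachers are worth. In a stationary environment, $n$ independent teachers divide the variance of the average response by $n$, and the usual bound on the cost of learning falls by the same factor. In a nonstationary environment, a disturbance common to all teachers survives the averaging.

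The bandit literature gives partial answers. The algorithms of Wei and Luo (2018) and Zimmert and Seldin (2021), applied to the average response, take $O(r\Delta^{-2}\log T)$ wrong actions, whatever $n$ is. Gerchinovitz and Lattimore (2016) used a common disturbance to show that an action which is best at every step need not be easy to find.

The closest work is that of Zierahn et al. (2026), on identifying the best action under a common shift, with means bounded by $U$ and noise variance $\sigma^2$. Their method is linear in the responses, and its cost is proportional to $\sigma^2+U^2$. Their lower bound, for Gaussian noise, draws the shift from the cosine-squared density of least Fisher information (see also Bickel 1981) and involves $\sigma^2+U^2/\pi^2$. Thus a ceiling on the value of precise responses, and the number $\pi^2$, appear in their work. Their bounds agree up to constant factors.

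In this paper we find the sharp constant for the NMT environment with conditionally independent teachers. When $\Delta\to0$ and $\Delta\log^*n\to0$, it depends on Baba's parameter $\delta=n\Delta$ as follows.

- If $\delta\to0$, the teachers together are worth only one teacher.
- If $\delta$ has a finite positive limit, they reduce the cost by a factor $G(\delta)$ strictly between $1$ and $\pi^2$.
- If $\delta\to\infty$, they reduce it by the factor $\pi^2$.

The reason is that the environment controls the variance of the average response as well as its mean. Only a nonlinear use of that average improves on one teacher, and a nonlinear statistic confuses a change of variance with a change of mean. The variance is of order $1/n$ and the gap is $\delta/n$, so the two effects compete precisely when $\delta$ is of order one.

### Fishing

One of Baba's examples illustrates the result. A fleet of $n$ ships visits one fishing ground each day, and each catch is a teacher's response. Suppose that unobserved conditions change daily, while one ground stays slightly better for the fleet as a whole. In the worst case, and in the limit just described, a large fleet wastes at least $1/\pi^2$ as many days as a single ship. It approaches this figure only when the daily advantage of the best ground, summed over the fleet, amounts to many shiploads.

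## BASIC MODEL OF AN AUTOMATON WITH INDEPENDENT TEACHERS

Fix $r\ge2$. At each time $t$ the environment selects a hidden state, which may be random and may depend on the past. For each action $i$, the state specifies the laws of $n$ independent penalties $s_1,\dots,s_n\in[0,1]$. The teachers need not have the same law. Let $m_i(t)$ be the mean of their average.

The automaton does not see the state. It draws an action from a probability vector $(p_1(t),\dots,p_r(t))$ and observes the $n$ responses to that action. A *scheme* is any rule, possibly randomized, which computes this vector from past observations.

**DEFINITION 1.** *The environment has gap $\delta$, where $0\le\delta<n$, if there is a fixed action $\alpha$ such that*
$$m_\alpha(t)+\Delta\le m_i(t),\qquad \Delta=\delta/n, \tag{1}$$
*for all $i\ne\alpha$, at all times and in all states.*

**DEFINITION 2.** *A scheme is optimal in NMT if $p_\alpha(t)\to1$ with probability 1 in every environment with a positive gap.*

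**DEFINITION 3.** *Let $M_T(\delta)$ be the supremum, over environments with gap $\delta$, of the expected number of actions other than $\alpha$ in the first $T$ steps. A scheme is consistent if $M_T(\delta)=o(T^a)$ for all $\delta>0$ and $a>0$. The cost of learning is*
$$C(n,\delta)=\inf_{\text{consistent schemes}}\ \liminf_{T\to\infty}\frac{M_T(\delta)}{\log T}.$$

*Remarks.*

(a) Condition (1) is condition (5) of Baba (1983), with a weak inequality. Independence is an added assumption. Without it, all teachers could be copies of one teacher.

(b) In a stationary environment with gap $\delta$, a coefficient at most $(r-1)/(2n\Delta^2)$ is attainable, because the average response is sub-Gaussian with variance parameter $1/(4n)$ (Lattimore and Szepesvári 2020, Theorem 8.1).

(c) An automaton with $kn$ teachers can average them in $n$ groups of size $k$. This preserves independence and $\Delta$. Hence
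$$C(kn,k\delta)\le C(n,\delta). \tag{2}$$

We write $F(u)$ for the expectation of $u$ under a law $F$, and $D$ for Kullback–Leibler divergence. The symbol $\log^*n$ denotes the number of times the logarithm must be applied to $n$ to obtain a value at most 1.

We use the following case of the minimax theorem of Sion (1958). Let a real function be continuous and affine in its first variable, which ranges over a compact convex set. Let it be continuous and concave in its second variable, which ranges over a convex set. Then the minimum over the first variable and the supremum over the second may be interchanged.

## OPTIMAL REINFORCEMENT SCHEME UNDER THE NMT ENVIRONMENT

The automaton first replaces each response $s_l$ by an independent binary variable with mean $s_l$. Let $X$ be the average of these variables. Given the state and the action, its law belongs to the set $\mathcal F$ of laws of averages of $n$ independent binary variables. Let $m(F)$ be the mean of $F\in\mathcal F$.

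A pair $(u,v)$ of real functions on $\{0,1/n,\dots,1\}$, with $u>0$, is called *valid* if
$$F(u)\le F'(v)\qquad\text{for all }F,F'\in\mathcal F\text{ with }m(F)\le m(F'). \tag{3}$$
Its *index* at gap $\delta$ is
$$\min\{F(\log u)+1-F'(v):\ F,F'\in\mathcal F,\ m(F)\ge m(F')+\Delta\}. \tag{4}$$
Let $I(n,\delta)$ be the supremum of the indices of valid pairs. The pair $u=v=1+\Delta x$ shows that $I(n,\delta)\ge\Delta^2/2$.

List the valid pairs with rational values as $(u_k,v_k)$, $k\ge1$. They are dense among the valid pairs, since increasing $v$ preserves validity. Their indices therefore have supremum $I(n,\delta)$ for every $\delta$.

**COMPARISON SCHEME:**

The automaton keeps a *leader*, initially action 1, and works in epochs $j=2,3,\dots$. Pair $k$ is *active* in epoch $j$ if $k\le j$, $|\log u_k|\le\sqrt j$ and $|v_k-1|\le\sqrt j$. Put $a_j=j(j+1)/2$. Epoch $j$ has three stages.

1. The leader is compared with each other action, the *challenger*, in turn. At each step of a comparison, the challenger is played with probability $p=1/(j^2+1)$ and the leader otherwise. Each active pair has a score, initially 1. The score is multiplied by $u_k(X)$ when the challenger is played, and by $1-(v_k(X)-1)/j^2$ when the leader is played. The leader *wins* as soon as some score reaches $je^j$. The comparison ends at that moment or after $j^{10}$ steps.
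2. If the leader failed to win some comparison, the automaton plays uniformly at random for $j^3$ steps. The action with the smallest sum of observed values $X$ in these steps becomes the leader.
3. The leader is played for $\lceil e^{a_j}/j^2\rceil$ steps.

Comparing actions through nonnegative supermartingales is an established method. See Zierahn et al. (2026) and, for stationary environments, Ramdas (2026).

**THEOREM 1.** *For every $n$ and $r$, the comparison scheme is optimal in NMT, and for every $0<\delta<n$ it satisfies*
$$\limsup_{T\to\infty}\frac{M_T(\delta)}{\log T}\le\frac{r-1}{I(n,\delta)}. \tag{5}$$
*If $r=2$, then $C(n,\delta)=1/I(n,\delta)$.*

The proof rests on two lemmas.

**LEMMA 1.** *Consider one comparison in epoch $j$, conditionally on the past.*

*(i) If the challenger is $\alpha$, the leader wins with probability at most $e^{-j}$.*

*(ii) If the leader is $\alpha$ and some active pair has index $I>1/j$, the expected number of plays of the challenger is at most*
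$$A_j=\frac{j+\log j+\sqrt j}{I-1/j},$$
*and the expected duration is at most $A_j/p$.*

*Proof.* Let $F$ and $F'$ be the current laws of $X$ for the challenger and the leader. Since $(1-p)/j^2=p$, the expected multiplier of a score is $1+p[F(u)-F'(v)]$. In case (i), this is at most 1 by (3). Each of the at most $j$ scores is then a nonnegative supermartingale, and reaches $je^j$ with probability at most $e^{-j}/j$.

In case (ii), use $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$. The logarithm of the score has expected increment at least
$$p\,[F(\log u)+1-F'(v)-1/j]\ge p\,(I-1/j).$$
Up to the end of the comparison, this logarithm is at most $j+\log j+\sqrt j$. Optional stopping shows that $p$ times the expected duration is at most $A_j$. This product is the expected number of plays of the challenger. ∎

For lower bounds we use *simple* environments. These have binary responses and hidden states which are independent and identically distributed in time. The state includes a uniformly random permutation of the teachers. The automaton then sees a stationary environment with exchangeable responses, so an action is described by the law of its *count* $s_1+\dots+s_n$.

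The next lemma is the change-of-measure argument of Lai and Robbins (1985), with a perturbation which removes ties.

**LEMMA 2.** *Let $0<\delta<n$, and let $\mathcal E_1,\dots,\mathcal E_r$ be simple environments with the following properties.*

- *$\mathcal E_1$ has gap $\delta$ with $\alpha=1$. Action 1 has count law $Q$, and the others have law $P$.*
- *For $i\ge2$, $\mathcal E_i$ has gap $0$ with $\alpha=i$. Action 1 has law $Q$, action $i$ has law $P'$, and any others have law $P^*$.*

*Then*
$$C(n,\delta)\ge\frac{r-1}{D(P\|P')+(r-2)D(P\|P^*)}. \tag{6}$$

*Proof.* We may assume that the denominator is finite. Independently with probability $\eta$, replace each teacher's response by a new binary response. Its mean is $1-\Delta$ for action 1, is $(1-\Delta)/2$ for action $i\ge2$ in $\mathcal E_i$, and is 1 in all other cases. The teachers remain independent. The environment $\mathcal E_1$ keeps its gap $\delta$, and each $\mathcal E_i$ acquires a positive gap.

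Denote the new laws by a subscript $\eta$. Data processing gives $D(P_\eta\|P^*_\eta)\le D(P\|P^*)$. If $P'(k)=0$, then $P(k)=0$, so $P_\eta(k)=O(\eta)$, while $P'_\eta(k)\ge c\eta^n$ for some $c>0$. Hence $D(P_\eta\|P'_\eta)\to D(P\|P')$ as $\eta\to0$.

Let $N_i$ be the number of plays of action $i$ up to time $T$. For a consistent scheme in the modified environments,
$$\Pr_1(N_i>T/2)+\Pr_i(N_i\le T/2)\le T^{-1+o(1)}.$$
By the Bretagnolle–Huber inequality, the left side is at least $\frac12e^{-D_i}$, where $D_i$ is the divergence between the two laws of the observed history. The chain rule evaluates $D_i$ (Lattimore and Szepesvári 2020, Theorem 14.2 and Lemma 15.1), and gives
$$D(P_\eta\|P'_\eta)\,E_1N_i+D(P_\eta\|P^*_\eta)\sum_{l\ne1,i}E_1N_l\ge(1-o(1))\log T.$$
Sum over $i\ge2$, let $T\to\infty$, and then let $\eta\to0$. ∎

*Proof of Theorem 1.* Fix $\delta$ and a listed pair with index $I>0$. It is active for all large $j$. The following estimates are uniform over environments with gap $\delta$.

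In stage 2, the difference between the sums for an action $i\ne\alpha$ and for $\alpha$ has increments in $[-1,1]$, with conditional mean at least $\Delta/r$. By Azuma's inequality, this stage selects a wrong leader with probability at most $r\exp(-j^3\Delta^2/(2r^2))$.

Let $e_j$ be the probability that the leader in stage 3 of epoch $j$ is wrong, and put $e_1=1$. By Lemma 1(i),
$$e_j\le e_{j-1}e^{-j}+r\exp(-j^3\Delta^2/(2r^2)).$$
Multiplying by $e^{a_j}$ and summing shows that $e_j=O(e^{-a_j})$.

If epoch $j$ starts with leader $\alpha$, Lemma 1(ii) and Markov's inequality show that stage 2 occurs with probability $O(j^{-7})$. For large $j$, the expected number of wrong actions in the epoch is therefore at most
$$(r-1)A_j+O(j^{-4})+e_{j-1}(rj^{10}+j^3)+e_j\lceil e^{a_j}/j^2\rceil=(1+o(1))\frac{(r-1)j}{I}.$$
If epoch $J\ge3$ has started by time $T$, then $e^{a_{J-1}}\le TJ^2$. This gives the deterministic bound $a_J\le(1+o(1))\log T$. Summing over epochs and letting $I\uparrow I(n,\delta)$ proves (5).

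By the Borel–Cantelli lemma, almost surely all late epochs have leader $\alpha$ and no stage 2. Hence $p_\alpha(t)\to1$.

Finally, let $r=2$. Let $\mathcal A_\Delta$ be the convex hull of the pairs $(F,F')\in\mathcal F^2$ with $m(F)\ge m(F')+\Delta$. It is compact. Apply the minimax theorem to
$$[P(f)+1-Q(v)]+[Q'(v)-P'(e^f)],$$
minimizing over $(P,Q)\in\mathcal A_\Delta$ and $(Q',P')\in\mathcal A_0$, and maximizing over $(f,v)$.

For given $(f,v)$, add a constant to $v$ so that the second bracket has minimum zero. This leaves the sum unchanged and makes $(e^f,v)$ valid. The minimax value is thus at most $I(n,\delta)$.

For given laws, the supremum over $v$ is infinite unless $Q=Q'$. In that case the supremum over $f$ is $D(P\|P')$. So there are $(P,Q)\in\mathcal A_\Delta$ and $(Q,P')\in\mathcal A_0$ with $D(P\|P')\le I(n,\delta)$. These two convex combinations define the environments required by Lemma 2. ∎

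## THE GAIN FROM MANY TEACHERS

Put $h(x)=x(1-x)$. For $0<\delta\le\infty$ and $\varphi\in C^2[0,1]$, define
$$H_\delta(\varphi)=\min_{0\le x\le1}\Big\{2\varphi'(x)-\frac2\delta\,h(x)\,|\varphi''(x)|-\varphi(x)^2\Big\},\qquad G(\delta)=\frac14\sup_\varphi H_\delta(\varphi). \tag{7}$$
Set $G(0)=1$. Note that $H_\delta(\varphi)>0$ implies $\varphi'>0$.

The following theorem is our main result.

**THEOREM 2.** *Fix $r\ge2$. Let $(n,\delta)$ run through a sequence, with $\delta>0$, such that*
$$\Delta=\delta/n\to0,\qquad\delta\to\delta_\infty\in[0,\infty],\qquad\Delta\log^*n\to0.$$
*Then*
$$C(n,\delta)\sim\frac{r-1}{I(n,\delta)}\sim\frac{r-1}{2\,G(\delta_\infty)\,\Delta^2}. \tag{8}$$
*In particular, the comparison scheme attains the cost of learning up to a factor tending to 1.*

*Remarks.*

(d) The condition on $\log^*n$ is automatic when $\delta_\infty<\infty$. In general it allows $n$ to be a tower of exponentials of height $o(1/\Delta)$.

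(e) The case $n=1$ gives the cost $(r-1)/(2\Delta^2)$. Thus $G$ is the gain over one teacher at the same gap per teacher. Any fixed number of teachers has gain tending to 1.

We divide the argument into five lemmas. The first describes $G$, the second constructs valid pairs, and the last three construct difficult environments.

Throughout, for $0<\varepsilon<1/2$, we put $\theta=1-\varepsilon$ and fix a smooth probability density $\omega$ supported in $[\varepsilon/3,2\varepsilon/3]$.

**LEMMA 3.** *The function $G$ is continuous and nondecreasing on $[0,\infty]$, and $G(\infty)=\pi^2$. For $0<\delta<\infty$ we have $1<G(\delta)<\pi^2$, and $4G(\delta)$ is the supremum of the numbers $\Lambda>0$ for which*
$$\varphi'+\frac{x(1-x)}{\delta}\,\varphi''=\frac{\Lambda+\varphi^2}{2}\quad\text{on }(0,\tfrac12),\qquad\varphi(\tfrac12)=0, \tag{9}$$
*has a solution in $C^1[0,\frac12]\cap C^2(0,\frac12)$.*

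*Proof.* Monotonicity on $(0,\infty]$ is clear from (7).

*Bounds.* Put $z=x-\frac12$ and $c=\min(\delta,1)$. For $\varphi=4z+cz^3$, the expression in (7) equals
$$4+h\,(16-12c|z|/\delta)+cz^2(6-8z^2-cz^4)\ge4+10h+3cz^2>4.$$
Hence $G(\delta)>1$. For $0<b<2\pi$, the function $\varphi=b\tan(bz/2)$ satisfies $2\varphi'-\varphi^2=b^2$. Hence $G(\infty)\ge\pi^2$.

With $q=2\sin^2\pi x$, integration by parts gives
$$H_\delta(\varphi)\le4\pi^2-\int_0^1(\varphi+2\pi\cot\pi x)^2q\,dx-\frac2\delta\int_0^1h|\varphi''|\,q\,dx.$$
Thus $G\le\pi^2$. If equality held for a finite $\delta$, both integrals would tend to zero along a maximizing sequence. Then $\cot\pi x$ would have second derivative zero in the sense of distributions, which is false.

*Smoothing and continuity.* Given $\varphi$, put
$$\tilde\varphi(x)=\theta\int\varphi(\theta x+y)\,\omega(y)\,dy.$$
Concavity gives $h(\theta x+y)\ge\theta h(x)$ for $0\le y\le\varepsilon$. By Jensen's inequality,
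$$H_\delta(\tilde\varphi)\ge\theta^2H_\delta(\varphi). \tag{10}$$
This also holds if $\varphi'$ is merely Lipschitz, with an essential infimum in (7).

If $H_\delta(\varphi)>0$, then $2\varphi'\ge\varphi^2$. Integrating $(-1/\varphi)'\ge1/2$ gives $-2/x\le\varphi(x)\le2/(1-x)$. So $|\tilde\varphi''|$ is bounded by a constant depending only on $\omega$. Consequently, for all $\delta,\delta'\in(0,\infty]$,
$$G(\delta')\ge\theta^2G(\delta)-c_\omega\,|1/\delta-1/\delta'|.$$
Since $\varepsilon$ is arbitrary, $G$ is continuous on $(0,\infty]$.

*The boundary value problem.* Put $w(x)=(x/(1-x))^\delta$, so that $w'=\delta w/h$. The equation in (9) is equivalent to
$$\varphi'(x)=\frac1{w(x)}\int_0^x\frac{\Lambda+\varphi^2}{2}\,dw. \tag{11}$$
A solution of (9) is therefore increasing and nonpositive, and $\varphi^2$ is decreasing. By (11),
$$0\le\varphi'(x)-\tfrac12(\Lambda+\varphi(x)^2)=O(x).$$
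Thus $\varphi''$ is bounded and nonpositive. The odd extension of $\varphi$ about $1/2$ has a Lipschitz derivative and makes the expression in (7) equal to $\Lambda$ almost everywhere. By (10), $\Lambda\le4G(\delta)$.

Conversely, suppose $H_\delta(\varphi)\ge\Lambda>0$. Since $H_\delta$ is concave, we may replace $\varphi$ by $(\varphi(x)-\varphi(1-x))/2$. On $[0,\frac12]$, the function $\psi=-\varphi$ is then nonnegative and satisfies $\psi\ge\Gamma\psi$, where
$$\Gamma\psi(x)=\int_x^{1/2}\frac1{w(y)}\int_0^y\frac{\Lambda+\psi^2}{2}\,dw\,dy.$$
The operator $\Gamma$ is monotone on nonnegative functions. Its iterates starting from 0 increase to a bounded fixed point, whose negative solves (9).

*Continuity at zero.* Let $\varphi$ solve (9), and put $b=\varphi'(\frac12)$. Concavity gives $|\varphi(x)|\ge b(\frac12-x)$. Moreover,
$$\int_0^{1/2}(\tfrac12-x)^2\,dw=\tfrac14-\delta\int_0^{1/2}w\,dx\ge\frac{1-2\delta}{4}.$$
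Equation (11) at $x=\frac12$ yields $\Lambda\le2b-b^2(1-2\delta)/4$. Hence $G(\delta)\le1/(1-2\delta)$ for $\delta<1/2$. ∎

**LEMMA 4.** *Along the sequence in Theorem 2,*
$$I(n,\delta)\ge(2G(\delta_\infty)-o(1))\Delta^2.$$

*Proof.* The pair $u=v=1+4\Delta(x-\frac12)$ is valid for $\Delta<1/2$. Since $|u-1|\le2\Delta$, its index is at least $4\Delta^2-2\Delta^2-O(\Delta^3)$. This settles the case $\delta_\infty=0$.

Now let $\delta_\infty>0$, so that $n\to\infty$. Fix a polynomial $\varphi$ with $H_{\delta_\infty}(\varphi)>0$. Define the Lipschitz functions
$$\beta_\pm=\tfrac12h\max(\pm\varphi'',0),\qquad\beta=\beta_++\beta_-.$$
A law $F\in\mathcal F$ with mean $m$ has variance in $[0,h(m)/n]$ and third absolute central moment $O(n^{-3/2})$. Hence
$$\varphi(m)-\frac{\beta_-(m)}n-O(n^{-3/2})\le F(\varphi)\le\varphi(m)+\frac{\beta_+(m)}n+O(n^{-3/2}), \tag{12}$$
and $F(\beta)=\beta(m)+O(n^{-1/2})$.

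Put $\chi=\varphi+\beta/n+cn^{-3/2}$, where $c$ is a constant. If $F'\in\mathcal F$ has mean $m'$, then
$$\Big(\varphi+\frac{\beta_+}n\Big)(m')+(c-O(1))n^{-3/2}\le F'(\chi)\le\Big(\varphi+\frac{\beta_++\beta}n\Big)(m')+O(n^{-3/2}). \tag{13}$$
For large $n$, both functions in parentheses are increasing, because $\min\varphi'>0$. Choose $c$ large. Then (12) and (13) give $F(\varphi)\le F'(\chi)$ whenever $m\le m'$. So
$$u=1+\Delta\varphi,\qquad v=1+\Delta\chi$$
is a valid pair.

If $m'\le m-\Delta$, the same inequalities give
$$F(\varphi)-F'(\chi)\ge\Delta\varphi'(m)-\frac{h(m)|\varphi''(m)|}{n}-O(\Delta^2+\Delta/n+n^{-3/2}).$$
Also,
$$F(\log u)\ge\Delta F(\varphi)-\tfrac12\Delta^2\varphi(m)^2-O(\Delta^2/n+\Delta^3).$$
Since $1/n=\Delta/\delta$, the index is at least
$$\frac{\Delta^2}{2}\Big[H_\delta(\varphi)-O\Big(\Delta+\frac1n+\frac1{\delta\sqrt n}\Big)\Big].$$
The bracket tends to $H_{\delta_\infty}(\varphi)$. Polynomials are dense in $C^2[0,1]$, so the lemma follows. ∎

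The next lemma supplies a least favorable law for the hidden state.

**LEMMA 5.** *Let $0<\delta_1<\infty$. There are a random pair $(x,\sigma)\in[0,1]\times\{-1,1\}$ and a function $f$ such that $Ef(x)^2\le4G(\delta_1)$ and*
$$E\Big[\varphi'(x)+\frac{\sigma h(x)}{\delta_1}\varphi''(x)\Big]=E[f(x)\varphi(x)]\qquad\text{for all }\varphi\in C^2[0,1]. \tag{14}$$
*For each $0<\varepsilon<1/2$, there is a continuous increasing function $g$ with $Eg(x)=0$ and $E(f(x)-g(x))^2\le\varepsilon$.*

*Proof.* Write $\ell(\varphi)$ for the left side of (14), and put $\Lambda=4G(\delta_1)$. The number $H_{\delta_1}(\varphi)$ is the minimum of $2\ell(\varphi)-E\varphi^2$ over all laws of $(x,\sigma)$. These laws form a weakly compact convex set. By the minimax theorem, one of them satisfies
$$2\ell(\varphi)-E\varphi^2\le\Lambda\qquad\text{for all }\varphi.$$
Scaling $\varphi$ gives $\ell(\varphi)^2\le\Lambda E\varphi^2$. The Riesz representation theorem now provides $f$. Taking $\varphi=1$ shows that $Ef=0$.

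Choose $\varphi$ with $H_{\delta_1}(\varphi)\ge\Lambda-\varepsilon$. It is increasing, and
$$\Lambda-\varepsilon\le2E[f\varphi]-E\varphi^2\le\Lambda-E(f-\varphi)^2.$$
Take $g=\varphi-E\varphi$. ∎

We now realize (14) with independent binary teachers. One step of Wright–Fisher resampling changes the variance of a count without changing its mean. We use one such step in $\mathcal E_1$ and another in $\mathcal E_i$, arranged so that action 1 has exactly the same law in both.

**LEMMA 6.** *Let $0<\delta_1<\infty$. As $n\to\infty$, uniformly in $0<\delta\le\delta_1$,*
$$C(n,\delta)\ge\frac{r-1}{(2G(\delta_1)+o(1))\,\Delta^2}.$$

*Proof.* Fix $\varepsilon$, and take $(x,\sigma)$, $f$ and $g$ from Lemma 5.

*Step 1: three groups of teachers.* The first group has $N=\lfloor\theta n\rfloor$ teachers. Put $S_0=\lfloor Nx\rfloor$ and toss an independent coin with success probability $\delta/\delta_1$. On success, draw successively
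$$S_1\sim\mathrm{Bin}(N,S_0/N),\qquad S_2\sim\mathrm{Bin}(N,S_1/N).$$
On failure, put $S_2=S_1=S_0$.

For $j\in\{0,1\}$, this group can give two actions the counts $S_j$ and $S_{j+1}$ *with equal conditional means*. To do so, include the coin and $S_j$ in the hidden state. The first action receives deterministic responses with $S_j$ ones. On success, the second receives independent responses with mean $S_j/N$. On failure, it receives the same deterministic responses as the first.

The second group has $d=\lceil2\delta_1\rceil$ teachers. Depending on the action, they produce a count
$$R_a\sim\mathrm{Bin}\Big(d,\ \frac12+\frac{a\delta}{2d}\Big),\qquad a\in\{-1,0,1\}.$$

The remaining teachers respond deterministically, with the same count $W$ for all actions. This count is an independent part of the hidden state, with
$$\Pr(W=k)=\omega(k/n)/Z,\qquad Z=\sum_k\omega(k/n)\sim n.$$
For large $n$ there are enough teachers for this. Put
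$$Y_a=S_{1+\sigma a}+W+R_a.$$

*Step 2: the environments.* In every environment, action 1 receives the count $S_1+W+R_{-1}$.

In $\mathcal E_1$, all other actions receive $Y_1$. The consecutive counts $S_1$ and $S_{1+\sigma}$ are realized with equal conditional means, so the gap is $\delta$.

In $\mathcal E_i$, action $i$ receives $Y_{-1}$. The counts $S_1$ and $S_{1-\sigma}$ are realized with equal conditional means, so actions 1 and $i$ tie. Let $U$ be the hidden state of the first group in this realization. Let $NL$ be the common conditional mean, which is $S_0$ or $S_1$.

It remains to define the other actions in $\mathcal E_i$. Let $U^*$ have density
$$1+\frac{\Delta}{2\theta}\big(g(L)-Eg(L)\big)$$
with respect to the law of $U$. This density is positive for large $n$ and increasing in $L$. We may therefore couple $U^*$ with $U$ so that the corresponding level satisfies $L^*\ge L$.

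The first group answers the other actions as it would answer action 1 in state $U^*$, and the second group uses $R_0$. Call the resulting total count $Y^*$. Its conditional mean exceeds that of action $i$, so $\mathcal E_i$ has gap 0 with $\alpha=i$.

Finally, each environment uses the construction above only with probability $\theta$. With probability $\varepsilon$ it uses a background state. There, the $n-d$ teachers outside the second group give all actions a common deterministic count $V$, where
$$\Pr(V=k)\propto(k+1)^2(n-d+1-k)^2,\qquad0\le k\le n-d.$$
The second group then uses $R_{-1}$ for action 1 and for action $i$ in $\mathcal E_i$, and uses $R_1$ otherwise.

Let $b_a$ be the law of $V+R_a$, and let $\mathcal L(Y)$ denote the law of $Y$. Lemma 2 applies with
$$P=\theta\mathcal L(Y_1)+\varepsilon b_1,\qquad P'=\theta\mathcal L(Y_{-1})+\varepsilon b_{-1},\qquad P^*=\theta\mathcal L(Y^*)+\varepsilon b_1.$$

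*Step 3: expansion of the laws.* Write $y=k/n$. For a function $\psi$, put $\hat\psi(y)=E[\psi(x)\,\omega(y-\theta x)]$, and let $q=\hat1$. All error terms below are uniform in $k$ and $\delta\le\delta_1$.

Each $S_j/n$ tends to $\theta x$ in probability. Therefore
$$Z\Pr(Y_a=k)=E\,\omega\Big(y-\frac{S_{1+\sigma a}+R_a}{n}\Big)=q(y)+o(1). \tag{15}$$

For $a\in\{0,1\}$, pass from $Y_{a-1}$ to $Y_a$ by two replacements. First replace $R_{a-1}$ by $R_a$. They can be coupled so that their difference lies in $[0,d]$ and has mean $\delta/2$. The expectation in (15) changes by
$$-\frac\Delta2\,E\,\omega'(y-\theta x)+o(\Delta).$$

Next replace the count of the first group. Given success of the coin and $S_j$, the increment $S_{j+1}-S_j$ has mean zero, variance $Nh(S_j/N)$ and third absolute moment $O(n^{3/2})$. The index moves up if $\sigma=1$ and down if $\sigma=-1$. By Taylor's formula, the expectation changes by
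$$\frac{\delta}{\delta_1}\Big\{\frac{\theta}{2n}E[\sigma h(x)\,\omega''(y-\theta x)]+o(1/n)\Big\}.$$

Add the two changes and apply (14) to $\varphi(x)=\omega(y-\theta x)$. This gives
$$Z\,[\Pr(Y_a=k)-\Pr(Y_{a-1}=k)]=\frac{\Delta}{2\theta}\big(\hat f(y)+o(1)\big). \tag{16}$$
Since $L\to x$ in probability and $Eg(x)=0$, the definition of $U^*$ gives
$$Z\,[\Pr(Y^*=k)-\Pr(Y_0=k)]=\frac{\Delta}{2\theta}\big(\hat g(y)+o(1)\big). \tag{17}$$

*Step 4: the divergences.* Put $\bar k=1+\min(k,n-k)$. The parameters of the $R_a$ lie in $[\frac14,\frac34]$, and their laws differ by $O(\delta)$ in total variation. The probabilities of $V$ vary by $O(\bar k/n^3)$ on $[k-d,k]$. Hence, with constants depending only on $\delta_1$,
$$b_a(k)\asymp\frac{\bar k^2}{n^3},\qquad|b_1(k)-b_{-1}(k)|=O\Big(\frac{\delta\bar k}{n^3}\Big),\qquad\sum_k\frac{(b_1(k)-b_{-1}(k))^2}{b_{-1}(k)}=O(\Delta^2). \tag{18}$$

Call $k$ *central* if $\varepsilon/4\le y\le1-\varepsilon/4$. For large $n$, the variables $Y_a$ and $Y^*$ take only central values. On central values the background has mass at least a constant times $1/n$, so $P(k)/P'(k)\to1$ uniformly there.

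Write $D(P\|P')=\sum_k[P\log(P/P')-P+P'](k)$. Each term is at most $(P-P')^2/P'$, and on central values it is at most $\frac12+o(1)$ times this quantity. By (18), the noncentral terms contribute $O(\varepsilon\Delta^2)$.

For central terms, apply
$$\frac{(\xi_1+\xi_2)^2}{\zeta_1+\zeta_2}\le\frac{\xi_1^2}{\zeta_1}+\frac{\xi_2^2}{\zeta_2}$$
with $\xi_2=\varepsilon(b_1-b_{-1})$, $\zeta_2=\varepsilon b_{-1}/2$, $\xi_1=P-P'-\xi_2$ and $\zeta_1=P'-\zeta_2$. The second fractions again sum to $O(\varepsilon\Delta^2)$. By (15) and (16),
$$Z\xi_1=\Delta(\hat f(y)+o(1)),\qquad Z\zeta_1\ge\theta q(y)+c$$
for large $n$, where $c>0$ does not depend on $n$ or $\delta$. The first fractions thus sum to at most
$$\Delta^2\Big(\int\frac{\hat f^{\,2}}{\theta q+c}\,dy+o(1)\Big)\le\Delta^2\Big(\frac{Ef^2}{\theta}+o(1)\Big).$$
Here we used the Cauchy–Schwarz inequality $\hat f^{\,2}\le q\,\widehat{f^2}$. Consequently,
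$$D(P\|P')\le\Delta^2\big(2G(\delta_1)/\theta+O(\varepsilon)+o(1)\big),$$
where the constant in $O(\varepsilon)$ depends only on $\delta_1$.

Similarly, $P-P^*$ vanishes off the central values. On them, (16) and (17) give $Z(P-P^*)=\frac\Delta2(\hat f-\hat g+o(1))$, while $ZP^*\ge\theta q+c$. Hence
$$D(P\|P^*)\le\sum_k\frac{(P(k)-P^*(k))^2}{P^*(k)}\le\Delta^2\Big(\frac{E(f-g)^2}{4\theta}+o(1)\Big)\le\Delta^2(\varepsilon+o(1)).$$
Insert both bounds in (6). Let $n\to\infty$ and then $\varepsilon\to0$. ∎

The last lemma treats large $\delta$. Its environments use identical teachers.

**LEMMA 7.** *If $\Delta\to0$ and $\Delta\log^*n\to0$, then*
$$C(n,\delta)\ge\frac{r-1}{(2\pi^2+o(1))\,\Delta^2}.$$

*Proof.* Fix $\varepsilon$. Put $K=\lfloor1/\Delta\rfloor$ and $J=2\pi^2e^{8\varepsilon}\Delta^2$, and define the increasing sequence
$$y_0=0,\qquad y_{k+1}=\exp(y_k-1+J).$$
We first show that eventually
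$$y_{K-1}\ge4n. \tag{19}$$

With $z_k=y_k-1$,
$$z_{k+1}-z_k=(e^{z_k}-1-z_k)+e^{z_k}(e^J-1).$$
Put $\gamma(z)=J+z^2/2$. If $|z_k|\le\varepsilon$, this increment is at least $e^{-\varepsilon}\gamma(z_k)$. For small $\Delta$, we have $\gamma\le(1+2\varepsilon)\gamma(z_k)$ on $[z_k,z_k+e^{-\varepsilon}\gamma(z_k)]$. The integral of $1/\gamma$ over this interval is therefore at least $e^{-3\varepsilon}$.

These intervals do not overlap, and $\int_{\mathbb R}dz/\gamma=\pi\sqrt{2/J}$. So at most $e^{-\varepsilon}/\Delta$ indices satisfy $|z_k|\le\varepsilon$. The number of other indices with $z_k<3$ is bounded in terms of $\varepsilon$, since their increments are bounded below.

Once $y_k\ge4$, we have $y_{k+1}-2\ge\exp(y_k-2)$. At most $\log^*(4n)$ further steps then reach $4n$. Since $\log^*(4n)=o(1/\Delta)$, this proves (19).

Choose probabilities $q_0,\dots,q_{K-1}$ with $q_{k-1}=y_kq_k$ for $1\le k\le K-1$. Let the hidden state be $k$ with probability $q_k$. Every teacher has penalty probability $k\Delta$ for action 1 and for action $i$ in $\mathcal E_i$, and $(k+1)\Delta$ otherwise. With $B_k=\mathrm{Bin}(n,k\Delta)$, Lemma 2 applies with
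$$P'=Q=\sum_{k=0}^{K-1}q_kB_k,\qquad P^*=P=\sum_{k=0}^{K-1}q_kB_{k+1}.$$

Put $y=y_{K-1}$, and split the term $q_{K-1}B_{K-1}$ of $Q$ in the proportions $y:1$. Match the terms of $P$ with those of $Q$ as follows:

- $q_kB_{k+1}$ with $q_{k+1}B_{k+1}$, for $k\le K-3$;
- $q_{K-2}B_{K-1}$ with the larger part;
- $q_{K-1}B_K$ with the smaller part.

Since $B_K\le2^nB_{K-1}$, the log-sum inequality gives
$$D(P\|Q)\le\sum_{k=0}^{K-2}q_k\log y_{k+1}+q_{K-2}\log(1+1/y)+q_{K-1}\big(\log(1+y)+n\big).$$
The first sum equals $\sum_{k\le K-2}q_k(y_k-1+J)$, which is at most $J-q_{K-2}$. Since $q_{K-2}=yq_{K-1}$, we obtain from (19)
$$D(P\|Q)\le J+q_{K-1}\big(1+\log(1+y)+n-y\big)\le J.$$
Apply (6) and let $\varepsilon\to0$. ∎

*Proof of Theorem 2.* By Theorem 1 and Lemma 4,
$$C(n,\delta)\le\frac{r-1}{I(n,\delta)}\le\frac{r-1}{(2G(\delta_\infty)-o(1))\Delta^2}.$$
It remains to prove the matching lower bound on $C(n,\delta)$.

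If $\delta_\infty=\infty$, this is Lemma 7.

If $0<\delta_\infty<\infty$, then $n\to\infty$. Apply Lemma 6 with any $\delta_1>\delta_\infty$, and let $\delta_1\downarrow\delta_\infty$ using the continuity of $G$.

If $\delta_\infty=0$, use (2) with $k=\lceil\delta^{-1/2}\rceil$. Then $kn\to\infty$ and $k\delta\to0$, while $\Delta$ is unchanged. Lemma 6 applies to $(kn,k\delta)$ with any $\delta_1>0$, and $G(\delta_1)\to1$ as $\delta_1\to0$. ∎

## APPLICATION TO SEVERAL NOISY OBJECTIVES WITH A COMMON OPTIMUM

Baba (1983) treats each of $n$ noisy objective functions as a teacher. The teacher emits a penalty when its measurement falls below a running average. If the measurement noises are independent, so are the teachers, given the past.

He singles out the case in which all objectives have the same maximizer, so that every teacher favors the same action. We show that this extra information restores the full gain $\pi^2$ for large $n$, however small $\delta$ is.

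Call an environment *unanimous with margin $\Delta$* if, in every state, each teacher's mean penalty for $\alpha$ is at least $\Delta$ below that teacher's mean penalty for every other action. Define $C_u(n,\Delta)$ as in Definition 3, using only unanimous environments both for $M_T$ and for consistency.

**THEOREM 3.** *Fix $r\ge2$. If $n\to\infty$, $\Delta\to0$ and $\Delta\log^*n\to0$, then*
$$C_u(n,\Delta)\sim\frac{r-1}{2\pi^2\Delta^2}.$$

*Proof.* The environments of Lemma 7 have identical teachers, and the perturbation in Lemma 2 preserves this property. The lower bound of Lemma 7 therefore holds for $C_u$.

For the upper bound, run the comparison scheme with the list of rational pairs in which $u=v$ is positive and nondecreasing. In a unanimous environment, $X$ is stochastically smallest for $\alpha$, so Lemma 1(i) still holds. The proof of (5) applies with the minimum in (4) restricted to unanimous pairs of laws.

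Take $u=v=1+\Delta\varphi$, where $\varphi(x)=b\tan(b(x-\frac12)/2)$ and $0<b<2\pi$. Let $F$ correspond to penalty probabilities $c_1,\dots,c_n$ with average $m$. By monotonicity, the worst $F'$ corresponds to $c_1-\Delta,\dots,c_n-\Delta$.

Interpolate between these laws by the probabilities $c_l-\Delta+\tau$, for $0\le\tau\le\Delta$. Let $X_l$ be $X$ with the $l$th response replaced by zero. Then
$$\frac{d}{d\tau}E\varphi(X)=\sum_{l=1}^nE\big[\varphi(X_l+1/n)-\varphi(X_l)\big]=\varphi'(m)+O(n^{-1/2}+\Delta).$$
Hence $F(\varphi)-F'(\varphi)=\Delta(\varphi'(m)+o(1))$, uniformly in the $c_l$. The index is at least
$$\Delta^2\min_m\big(\varphi'(m)-\tfrac12\varphi(m)^2-o(1)\big)=\Delta^2\big(\tfrac12b^2-o(1)\big).$$
Let $b\uparrow2\pi$. ∎

## CONCLUSION

We have determined the worst-case cost of learning from conditionally independent teachers in the NMT environment, in the limit of a small gap per teacher with $\Delta\log^*n\to0$. For every fixed number of actions, the gain over one teacher is $G(\delta)$, where $\delta$ is the gap in total penalty. It lies between $1$ and $\pi^2$. For many unanimous teachers it equals $\pi^2$. The comparison scheme attains these gains without knowing the gap or the horizon, and for two actions it attains $C(n,\delta)$ exactly at every $n$ and $\delta$.

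The results concern the leading term as $T\to\infty$, and the lower-order terms of the scheme may be large. The scheme also stores more than its probability vector. For three or more actions, we have not determined the exact cost at fixed $n$ and $\delta$.

## REFERENCES

Baba, N. 1983. Learning behaviors of stochastic automata and some applications. Working Paper WP-83-119. Laxenburg: IIASA.

Baba, N. and Y. Mogami. 2006. A relative reward-strength algorithm for the hierarchical structure learning automata operating in the general nonstationary multiteacher environment. IEEE Trans. Syst., Man, and Cybernetics B. 36:781-794.

Baba, N. and Y. Sawaragi. 1975. On the learning behavior of stochastic automata under a nonstationary random environment. IEEE Trans. Syst., Man, and Cybernetics. 5:273-275.

Bickel, P.J. 1981. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. Annals of Statistics. 9:1301-1309.

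Gerchinovitz, S. and T. Lattimore. 2016. Refined lower bounds for adversarial bandits. Advances in Neural Information Processing Systems 29. arXiv:1605.07416.

Koditschek, D.E. and K.S. Narendra. 1977. Fixed structure automata in a multi-teacher environment. IEEE Trans. Syst., Man, and Cybernetics. 7:616-624.

Lai, T.L. and H. Robbins. 1985. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics. 6:4-22.

Lattimore, T. and C. Szepesvári. 2020. Bandit Algorithms. Cambridge: Cambridge University Press.

Ramdas, A. 2026. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.

Sion, M. 1958. On general minimax theorems. Pacific J. Mathematics. 8:171-176.

Tsetlin, M.L. 1961. On the behavior of finite automata in random media. Automation and Remote Control. 22:1345-1354.

Wei, C.-Y. and H. Luo. 2018. More adaptive algorithms for adversarial bandits. Proceedings of the 31st Conference on Learning Theory.

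Zierahn, L., W.M. Koolen, S. Agrawal, C. Katsimerou, and D. van der Hoeven. 2026. Best arm identification for bandits with shifting means. arXiv:2610.10488.

Zimmert, J. and Y. Seldin. 2021. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. J. Machine Learning Research. 22(28):1-49.
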